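\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\renewcommand{\qed}{\hfill \mbox{\rule{0.1in}{0.1in}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trp}{\mathrm{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\begin{frontmatter}

\title{On the Nonnegative Reduction of Hidden Markov Models of a Fixed Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hidden Markov model (HMM) with deterministic observation can be reduced to its effective dimension by two intertwining matrices. This reduction bounds the rank of the probability tensor, but it does not preserve nonnegativity. We ask what it costs to use only nonnegative intertwining matrices between HMM's, with any number of steps in either direction. Fix the output process. If it is periodic, the order never has to grow. If one of the two linear reductions suffices by itself, polynomial growth is enough. However, for every nonperiodic hidden Markov process, every $\varepsilon>0$, and all large $K$, there is a nonminimal realization with at most $K$ states from which such steps cannot remove a single state without passing through more than $2^{K^{1/2-\varepsilon}}$ states. This holds even for fair coin tosses, whose probability tensor has rank one.
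\end{abstract}

\end{frontmatter}

\section{Introduction}

A stationary process that is generated by one hidden Markov model (HMM) is generated by many, and one would like to pass from a given realization to a smaller one. A rank condition that limits the number of states from below goes back to \cite{Gilbert1959}. The linear structure behind it was described by \cite{Ito1992} in terms of the reachable, null, and effective spaces.

For generic HMM's, \cite{Huang2016} recovered a minimal realization from a third-order tensor of string probabilities. \cite{Ohta2020} examined the nongeneric case of deterministic observation and proved that the rank of this tensor is at most the effective dimension. His proof reduces the model twice, first to the reachable space and then modulo the null space, and each reduction is an intertwining relation between transition matrices. The matrices may have negative entries, so the outcome is only a quasi-realization.

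The natural repair is to insist that the intertwining matrices and the models be nonnegative, and to compensate by allowing many steps, including steps that add states. Merging and splitting of states are steps of this kind. In automata theory the steps are called simulations or conjugacies. They connect any two equivalent automata over the natural numbers (\cite{Beal2006}), over Noetherian semirings (\cite{Esik2010}), and over the nonnegative reals (\cite{Sokolova2018}). These existence theorems leave open how large the intermediate models must be.

Other evidence that nonnegativity is expensive comes from matrix factorization (\cite{Chistikov2016}) and from the complexity of minimal positive realization (\cite{Liu2026}). There the difficulty is encoded in the behavior to be realized, whose rank grows with the instance. Such results say nothing about a fixed process with a small tensor rank and a known minimal realization.

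In this note, we show that the repair is expensive for every fixed hidden Markov process that is not periodic. For each $\varepsilon>0$ and all large $K$, the process has a nonminimal realization with at most $K$ states such that every sequence of nonnegative steps to a smaller HMM passes through more than $2^{K^{1/2-\varepsilon}}$ states. No bound on the number of steps is assumed. The obstruction needs both of Ohta's reductions: if either one alone reaches the effective dimension, polynomially many states suffice.

The proof rests on an invariant of nonnegative intertwining built from cosets of a finite group, and on a sparse sum of squares that is constant on the Boolean cube. Two ideas are borrowed. The use of subgroups of small index follows the lower bounds of \cite{Yannakakis1991} for symmetric linear programs, although our models need not be symmetric. The treatment of locally solvable equations is the resolution width argument of \cite{BenSasson2001}, in the form of extendable partial assignments due to \cite{Atserias2008}.

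Section \ref{sec:problem} formulates the problem and states the main theorem. Section \ref{sec:upper} gives the upper bounds. Section \ref{sec:invariant} introduces the invariant, and Section \ref{sec:lower} proves the lower bound and gives examples.

We write $A^{\trp}$ for the transpose, $e$ for an all-ones vector of any size, and $[G:H]$ for the index of a subgroup. Logarithms are to base two. We use several times that a linear map sending a nonempty compact convex set into itself has a fixed point there.

\section{Reduction Problem}
\label{sec:problem}

An HMM of order $k$ is a triple $\Sigma=(\phi,Q,\rho)$. Here $\phi:\{1,\ldots,k\}\to\{1,\ldots,d\}$ labels the states, $Q=(q_{ij})$ is nonnegative and column-stochastic, and $\rho$ is a probability vector with $Q\rho=\rho$. If $\{x_t\}$ is the stationary chain, then $\Sigma$ realizes the process $y_t=\phi(x_t)$. A realization is minimal if no realization has smaller order. The process is periodic if, for some $p\ge1$, $y_{t+p}=y_t$ almost surely.

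Let $I_u$ be the diagonal projection onto the states labeled $u$. Put $P_u=I_uQ$, and $P_w=P_{u_l}\cdots P_{u_1}$ for a word $w=u_1\cdots u_l$. The probability of $w$ is $e^{\trp}P_w\rho$. A walk is a sequence of states $j_0,\ldots,j_l$ with positive transition probabilities, and its label is $\phi(j_1)\cdots\phi(j_l)$. Thus $(P_w)_{ij}>0$ exactly when a walk labeled $w$ leads from $j$ to $i$.

A \emph{link} from an HMM $\Sigma$ to an HMM $\Sigma'$ is a nonnegative matrix $T=(t_{ji})\in\R^{k'\times k}$ such that, for all $u$,
\begin{equation}
\label{eqn:link}
\begin{aligned}
TQ&=Q'T, &\qquad TI_u&=I'_uT,\\
T\rho&=\rho', & e^{\trp}T&=e^{\trp}.
\end{aligned}
\end{equation}
Then $TP_w=P'_wT$, so linked HMM's realize the same process. The equations (\ref{eqn:link}) are those satisfied by the matrices $T_R$ and $T_N$ of \cite{Ohta2020}, and only nonnegativity has been added. For example, merging states of equal label in a lumpable chain gives a link to the merged model. Deleting the states with $\rho_j=0$ gives a link from the smaller model.

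A \emph{chain} is a finite sequence of HMM's in which consecutive members are linked in one direction or the other. Its \emph{height} is the largest order of a member. The \emph{barrier} of a nonminimal HMM is the least height of a chain from it to an HMM of smaller order.

\begin{thm}
\label{thm:main}
Let $\{y_t\}$ be a process that has an HMM realization.
\begin{enumerate}
\item[(i)] If $\{y_t\}$ is periodic, every realization is joined to a minimal one by a chain along which the order never increases.
\item[(ii)] If $\{y_t\}$ is not periodic and $0<\varepsilon<1/2$, then for all sufficiently large $K$ it has a nonminimal realization of order at most $K$ whose barrier exceeds $2^{K^{1/2-\varepsilon}}$. If the process has an irreducible realization, this realization can be chosen irreducible.
\end{enumerate}
\end{thm}

\section{Reachable and Null Spaces}
\label{sec:upper}

In this section, we bound the height from above. The reachable and null spaces of $\Sigma$ are
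\begin{align*}
V_R&=\spn\{P_w\rho : w \text{ a word}\},\\
V_N&=\{v : e^{\trp}P_wI_uv=0 \text{ for all } w,u\}.
\end{align*}
Applied separately, the two reductions of \cite{Ohta2020} give quasi-realizations of orders $\hat k_R=\dim V_R$ and $\hat k_N=k-\dim V_N$. Together they reach the effective dimension $\hat k=\dim V_R-\dim(V_R\cap V_N)$, which depends only on the process (\cite{Ito1992}).

The cone construction in the next proof is that of \cite{Sokolova2018}. We add stationarity and a count of the states.

\begin{prop}
\label{prop:upper}
Let $\Sigma$ and $\Sigma'$, of orders $k$ and $k'$, realize the same process. Let $c=\min\{\hat k_R,\hat k_N\}$ be computed for $\Sigma$. Then they are joined by a chain of height at most
\[
\min\bigl\{2^{k+k'},\ (k+k')^{c+k'+1}\bigr\}.
\]
\end{prop}

\begin{pf}
Consider the following subspaces of $\R^k\times\R^{k'}$:
\begin{align*}
U_1&=\spn\{(P_w\rho,P'_w\rho') : w \text{ a word}\},\\
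U_2&=\{(v,v') : e^{\trp}P_wI_uv=e^{\trp}P'_wI'_uv' \text{ for all } w,u\}.
\end{align*}
Each contains $(\rho,\rho')$ and is invariant under $Q\oplus Q'$ and all $I_u\oplus I'_u$. On each we have $e^{\trp}v=e^{\trp}v'$.

Let $U$ be either subspace. Its nonnegative vectors form a pointed polyhedral cone. Choose a generator $(v_j,v'_j)$ of each extreme ray with $e^{\trp}v_j=e^{\trp}v'_j=1$. A generator is the sum of its images under the $I_u\oplus I'_u$, so it is supported on states of a single label $\phi''(j)$.

Let $T$ and $T'$ have the columns $v_j$ and $v'_j$. Since the cone is invariant, some $Q''\ge0$ satisfies $TQ''=QT$ and $T'Q''=Q'T'$. Moreover, $e^{\trp}Q''=e^{\trp}TQ''=e^{\trp}$. The set of $z\ge0$ with $Tz=\rho$ and $T'z=\rho'$ is nonempty, compact, convex, and $Q''$-invariant, so it contains a fixed point $\rho''$. Then $T$ and $T'$ are links from $(\phi'',Q'',\rho'')$ to $\Sigma$ and $\Sigma'$.

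It remains to count the rays. An extreme ray with support $S$ spans $U\cap\R^S$, so there are at most $2^{k+k'}$ of them. Its span is cut out of $U$ by $\dim U-1$ coordinate equations, and $|S|\le\operatorname{codim}U+1$. Hence the number of rays is at most $(k+k')^{\dim U-1}$, and also at most $(k+k')^{\operatorname{codim}U+1}$. Finally, $U_1\subset V_R\times\R^{k'}$ gives $\dim U_1\le\hat k_R+k'$, and $U_2\supset V_N\times\{0\}$ gives $\operatorname{codim}U_2\le\hat k_N+k'$.
\qed
\end{pf}

\begin{rem}
Fix a process with minimal order $k_0$, so that $\hat k\le k_0$. The barrier of a nonminimal realization of order $k$ is at most $2^{k+k_0}$. If $\hat k_R=\hat k$ or $\hat k_N=\hat k$, it is at most $(k+k_0)^{2k_0+1}$, which is polynomial in $k$.
\end{rem}

\begin{pf}[Theorem \ref{thm:main}(i)]
Let $p$ be a period. The blocks $(y_{t-p+1},\ldots,y_t)$ of positive probability are the states of a realization $\Sigma_*$ with deterministic transitions. Take any realization and delete its states of probability zero. Given $x_t=j$, the blocks $(y_{t-p+1},\ldots,y_t)$ and $(y_{t+1},\ldots,y_{t+p})$ are independent and equal, and therefore constant. This defines a map onto the states of $\Sigma_*$, and its zero-one matrix is a link. In particular, $\Sigma_*$ is minimal.
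\qed
\end{pf}

\section{An Invariant of Chains}
\label{sec:invariant}

Fix a finite group $G$, generators $g_1,\ldots,g_s$ of $G$, and words $w_0,w_1,\ldots,w_s$. For a possibly empty string $\tau=i_1\cdots i_l$ over $\{1,\ldots,s\}$, put
\[
w(\tau)=w_{i_1}\cdots w_{i_l},\qquad g(\tau)=g_{i_l}\cdots g_{i_1}.
\]
In a given HMM, write $i\xrightarrow{\tau}j$ if a walk labeled $w(\tau)$ leads from $i$ to $j$. For each state $j$, define
\begin{align*}
R_j&=\{g(\tau) : (P_{w(\tau)}P_{w_0}\rho)_j>0\},\\
C_j&=\{g(\tau) : (e^{\trp}P_{w_0}P_{w(\tau)})_j>0\},\\
H_j&=\{g(\tau) : j\xrightarrow{\tau}j\}.
\end{align*}
Since $G$ is finite, $H_j$ is a subgroup. Concatenation of walks gives $H_jR_j=R_j$ and $C_jH_j=C_j$.

Call $j$ \emph{full} if $j\xrightarrow{\zeta}j$ for a string $\zeta$ such that every element of $G$ is $g(\tau)$ for a prefix $\tau$ of $\zeta$. Replacing $\zeta$ by a power, we always assume $g(\zeta)=1$.

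\begin{prop}
\label{prop:index}
Let $j$ be full. A closed walk at $j$ labeled $w(\zeta)$ visits at least $[G:H_j]$ distinct states at the ends of the words $w(\tau)$, where $\tau$ runs over the prefixes of $\zeta$. In particular, $[G:H_j]\le k$.
\end{prop}

\begin{pf}
Suppose that the prefixes $\tau$ and $\tau'$ end at the same state, and write $\zeta=\tau\tau''$. Then $g(\tau'')g(\tau)$ and $g(\tau'')g(\tau')$ both lie in $H_j$. Hence $g(\tau)H_j=g(\tau')H_j$.
\qed
\end{pf}

By a coset we mean a set $fHp$, where $H$ is a subgroup and $f,p\in G$. A family $\F$ of cosets is \emph{$N$-admissible} if the following hold.
\begin{enumerate}
\item[(F1)] $G\in\F$, and every coset containing a member of $\F$ is a member.
\item[(F2)] If $fHp\in\F$ and $J$ is a subgroup of $H$ with $[G:J]\le N^2$, then $fhJp\in\F$ and $fJh'p\in\F$ for some $h,h'\in H$.
\end{enumerate}
A state $j$ is \emph{marked} for $\F$ if it is full and $fH_jp\in\F$ for some $f\in C_j$ and $p\in R_j$. An HMM is marked if it has a marked state.

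\begin{thm}
\label{thm:invariant}
Let $\F$ be $N$-admissible. In a chain of height at most $N$, either all members are marked or none is.
\end{thm}

\begin{pf}
It suffices to consider one link $T$ from $\Sigma$ to $\Sigma'$. We use $i$ for states of $\Sigma$ and $j$ for states of $\Sigma'$. The identities $P'_w\rho'=TP_w\rho$ and $e^{\trp}P_w=e^{\trp}P'_wT$, together with nonnegativity, give
\begin{equation}
\label{eqn:unions}
R'_j=\bigcup_{i:\,t_{ji}>0}R_i,\qquad C_i=\bigcup_{j:\,t_{ji}>0}C'_j.
\end{equation}

Suppose that $j$ is marked, with data $\zeta,f,p$. By (\ref{eqn:unions}), there is $i_0$ with $t_{ji_0}>0$ and $p\in R_{i_0}$. Whenever $t_{ji}>0$, the closed walk at $j$ gives
\[
(TP_{w(\zeta)})_{ji}=(P'_{w(\zeta)}T)_{ji}>0.
\]
So there is $i'$ with $i\xrightarrow{\zeta}i'$ and $t_{ji'}>0$. Repeat this from $i_0$ until some state $i$ recurs. This state is full, $t_{ji}>0$, and $p\in R_i$ because $g(\zeta)=1$.

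By Proposition \ref{prop:index}, $J=H_i\cap H'_j$ has index at most $N^2$. By (F2), $fhJp\in\F$ for some $h\in H'_j$. Now $fh\in C'_j\subset C_i$, and $fhH_ip\in\F$ by (F1). Thus $i$ is marked.

Conversely, suppose that $i$ is marked, with data $\zeta,f,p$. By (\ref{eqn:unions}), there is $j_0$ with $t_{j_0i}>0$ and $f\in C'_{j_0}$. Whenever $t_{ji}>0$, the closed walk at $i$ gives
\[
(P'_{w(\zeta)}T)_{ji}=(TP_{w(\zeta)})_{ji}>0.
\]
So there is $j'$ with $j'\xrightarrow{\zeta}j$ and $t_{j'i}>0$. Repeating this from $j_0$, we find a full state $j$ with $t_{ji}>0$ and $f\in C'_j$. With $J=H_i\cap H'_j$, condition (F2) gives $h'\in H_i$ such that $fJh'p\in\F$. Now $h'p\in R_i\subset R'_j$ and $fH'_jh'p\in\F$. Thus $j$ is marked.
\qed
\end{pf}

\begin{rem}
\label{rem:general}
The proof uses neither stochasticity nor the special form of $P_u$. It applies to arbitrary nonnegative matrices $P_u$ with nonnegative initial and final vectors, linked by $TP_u=P'_uT$ and the last two equations of (\ref{eqn:link}). Our lower bounds therefore remain valid if the intermediate members of a chain are HMM's with random observations, or any nonnegative weighted automata.
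\end{rem}

\section{Lower Bound}
\label{sec:lower}

We construct a family that is $N$-admissible for a very large $N$, and then an unmarked realization of the given process. Fix $0<\varepsilon<1/2$ and an even integer $\kappa\ge32/\varepsilon$. For a large integer $n$, put
\[
m=\lceil n^{2+\varepsilon}\rceil,\qquad \lambda=n^{1-\varepsilon},\qquad N=2^{\lambda/8}.
\]
Implied constants may depend on $\varepsilon$ and on the process.

\subsection{A constant sum of sparse squares}

\begin{prop}
\label{prop:forms}
For all large $n$, there are linear forms $\ell_i(z)=\sum_{j\in S_i}c_{ij}z_j$ $(i=1,\ldots,m)$ with $S_i\subset\{1,\ldots,n\}$, $|S_i|=\kappa$, and $c_{ij}=\pm1$, and a probability vector $\mu\in\R^m$, such that
\begin{align}
\sum_{i=1}^m\mu_i\ell_i(z)^2&=\kappa &&\text{for all } z\in\{\pm1\}^n, \label{eqn:squares}\\
\Bigl|\bigcup_{i\in I}S_i\Bigr|&\ge\frac78\kappa|I| &&\text{whenever } |I|\le\lambda. \label{eqn:expansion}
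\end{align}
\end{prop}

\begin{pf}
Choose the sets and the signs uniformly and independently.

Fix $I$ with $|I|=l\le\lambda$, and expose the $\kappa l$ elements of its sets one at a time. Each repeats an earlier element with conditional probability at most $\theta=\kappa\lambda/(n-\kappa)=O(n^{-\varepsilon})$. A violation of (\ref{eqn:expansion}) needs more than $\kappa l/8$ repetitions, which has probability at most $2^{\kappa l}\theta^{\kappa l/8}$. Thus (\ref{eqn:expansion}) fails with probability at most $\sum_{l\ge1}(m2^{\kappa}\theta^{\kappa/8})^l$. This tends to zero, since $m\le n^3$ and $\theta^{\kappa/8}=O(n^{-4})$.

Now fix the sets, and put $c_{ij}=0$ for $j\notin S_i$. Let $D=\binom n2$ and $v_i=(c_{ij}c_{ij'})_{j<j'}\in\R^D$. On the cube,
\[
\ell_i(z)^2=\kappa+2\sum_{j<j'}c_{ij}c_{ij'}z_jz_{j'}.
\]
So (\ref{eqn:squares}) holds for some $\mu$ if zero is in the convex hull of the $v_i$.

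The $v_i$ have at most $2^{\kappa}m$ possible values in total, all nonzero. The hyperplanes orthogonal to these values divide $\R^D$ into at most $(2^{\kappa}m+1)^D$ open regions. Choose a point in each region. If zero is not in the convex hull, the set of $\xi$ with $\xi^{\trp}v_i>0$ for all $i$ is open and nonempty, so it contains a region and its chosen point.

For fixed $\xi$, the variables $\xi^{\trp}v_i$ are independent and have mean zero. Each is therefore positive with probability at most $1-2^{-\kappa}$. The probability of failure is at most
\[
(2^{\kappa}m+1)^D(1-2^{-\kappa})^m\le\exp\bigl(O(n^2\log n)-2^{-\kappa}m\bigr),
\]
which tends to zero.
\qed
\end{pf}

By (\ref{eqn:squares}), the equations $\ell_i(z)=0$ have no common solution in $\{\pm1\}^n$. We next show that this cannot be detected on few variables. Call a partial assignment $\sigma\in\{\pm1\}^S$ \emph{safe} if every set of at most $\lambda$ equations has a solution in $\{\pm1\}^n$ that extends $\sigma$. A restriction of a safe assignment is safe.

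\begin{prop}
\label{prop:safe}
The empty assignment is safe. If $S\subset S'$ and $|S'|\le\lambda/2$, every safe assignment on $S$ extends to a safe assignment on $S'$.
\end{prop}

\begin{pf}
Suppose that $\sigma\in\{\pm1\}^S$ is unsafe. Let $I$ be an inclusion-minimal witness, so that $1\le|I|\le\lambda$. Call a variable private if it lies in exactly one $S_i$ with $i\in I$. By (\ref{eqn:expansion}), the number of private variables is at least
\[
2\Bigl|\bigcup_{i\in I}S_i\Bigr|-\kappa|I|\ge\frac34\kappa|I|.
\]
Each $S_i$ with $i\in I$ has fewer than $\kappa/2$ private variables outside $S$. Otherwise we could solve the equations in $I\setminus\{i\}$, and then set $\kappa/2$ such variables so that their terms cancel the other $\kappa/2$ terms of $\ell_i$. Hence $\frac34\kappa|I|-|S|<\frac12\kappa|I|$, and so $|I|<|S|$.

Thus an unsafe assignment on $S$ has a witness with fewer than $|S|$ equations. In particular, the empty assignment is safe. Now let $|S|+1\le\lambda/2$, and suppose that both extensions of some $\sigma\in\{\pm1\}^S$ to one further variable are unsafe. The union of their two minimal witnesses has at most $\lambda$ equations and shows that $\sigma$ is unsafe. The claim follows by adding one variable at a time.
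\qed
\end{pf}

\subsection{An admissible family}

Let $\Gamma$ be the alternating group on $\{1,\ldots,5\}$. It has two generators, and it is generated by its commutators. Put $G=\Gamma^n$. For $S\subset\{1,\ldots,n\}$, let $G_S$ be the normal subgroup of all $\gamma\in G$ with $\gamma_j=1$ for $j\in S$. We include a proof of the following standard facts.

\begin{prop}
\label{prop:group}
The group $G$ has $s=4\lceil\log n\rceil$ generators. Every subgroup $H$ contains some $G_S$ with $|S|\le2\log[G:H]$.
\end{prop}

\begin{pf}
Let $\Delta_X$ consist of the elements that are constant on the set $X$ of coordinates and trivial elsewhere. It has two generators, and the commutators of $\Delta_X$ with $\Delta_Y$ generate $\Delta_{X\cap Y}$. Number the coordinates in binary, and take the $2\lceil\log n\rceil$ sets $X$ obtained by fixing one digit. Every singleton is an intersection of such sets, which proves the first claim.

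Let $\Gamma_j$ be the projection of $H\cap G_{\{1,\ldots,j-1\}}$ to the $j$th coordinate. Then $|H|=\prod_j|\Gamma_j|$, so $\Gamma_j\neq\Gamma$ for at most $\log[G:H]$ values of $j$. Do the same with the coordinates in reverse order, and let $S$ be the union of the two exceptional sets.

Let $j\notin S$. Then $H$ has an element that is trivial before $j$ and takes any prescribed value at $j$. It also has one that is trivial after $j$ and takes any prescribed value at $j$. Their commutator is trivial outside $j$, and these commutators generate the $j$th factor. Hence $G_S\subset H$.
\qed
\end{pf}

Put $\chi(1)=1$ and $\chi(2)=\cdots=\chi(5)=-1$. For $\gamma\in G$, define $z(\gamma)\in\{\pm1\}^n$ by $z_j(\gamma)=\chi(\gamma_j(1))$. As $\gamma'$ runs over $\gamma G_S$, the vector $z(\gamma')$ runs over all extensions of $z(\gamma)|_S$. Let $\F$ consist of the cosets that contain some $\gamma G_S$ with $z(\gamma)|_S$ safe.

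\begin{prop}
\label{prop:family}
The family $\F$ is $N$-admissible. For every $i$, every member of $\F$ contains an element $\gamma$ with $\ell_i(z(\gamma))=0$.
\end{prop}

\begin{pf}
The second claim follows from the definition of safety. Condition (F1) holds because the empty assignment is safe.

For (F2), let $fHp\supset\gamma G_S$ with $z(\gamma)|_S$ safe. Since $G_S$ is normal, $H$ contains a coset of $G_S$ and hence $G_S$ itself. By Proposition \ref{prop:group}, $J\supset G_{S'}$ with $|S'|\le4\log N=\lambda/2$. Therefore $H\supset G_SG_{S'}=G_{S\cap S'}$, and $fHp\supset\gamma G_{S\cap S'}$.

By Proposition \ref{prop:safe}, there is $\gamma'\in\gamma G_{S\cap S'}$ with $z(\gamma')|_{S'}$ safe. Write $\gamma'=fhp$ with $h\in H$. Both $fhJp$ and $fJhp$ contain $\gamma'G_{S'}$.
\qed
\end{pf}

\subsection{An unmarked realization}

From now on, $\{y_t\}$ is not periodic, and $\Sigma_0$ is a minimal realization, of order $k_0$. Its stationary vector is positive, since otherwise a state could be deleted. We first find a comma-free code among its closed walks.

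\begin{prop}
\label{prop:words}
There are a state $j_0$ of $\Sigma_0$ and an integer $l$ with the following property. For all large $s$, there are distinct words $w_0,\ldots,w_s$ of length $L=2sl$, each labeling a closed walk at $j_0$, such that none of them occurs in any $w_iw_j$ except as the first or the last $L$ letters.
\end{prop}

\begin{pf}
The states of $\Sigma_0$ split into closed irreducible classes. Suppose that, at each state, closed walks of equal length have equal labels. Fix a state and the label $\alpha$ of a nonempty closed walk there. Any other such label $\beta$ satisfies $\alpha^{|\beta|}=\beta^{|\alpha|}$. Every walk in the class is part of a closed walk at this state, so its label has period $|\alpha|$. As there are finitely many classes, the process is periodic, a contradiction.

Hence some state $j_0$ has closed walks of the same length $l$ with labels $\alpha\neq\beta$. Choose $w_0,\ldots,w_s$ independently and uniformly from $\{\alpha,\beta\}^{2s}$. Let $0\le p\le L/2$, with $i\neq j$ or $p>0$. Consider the event that the last $L-p$ letters of $w_i$ are the first $L-p$ letters of $w_j$.

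If $i\neq j$, this event determines the first half of $w_j$ from $w_i$. If $i=j$, it determines the second half of $w_i$ from the first. In both cases its probability is at most $2^{-s}$. For large $s$ we have $(s+1)^2(sl+1)2^{-s}<1$, so some choice avoids all these events. The words are then distinct. A forbidden occurrence in $w_iw_j$ would overlap $w_i$ or $w_j$ in at least $L/2$ letters, which is one of the excluded events.
\qed
\end{pf}

We apply Section \ref{sec:invariant} with these words, with the generators $g_1,\ldots,g_s$ of Proposition \ref{prop:group}, and with the family $\F$. In $\Sigma_0$, the state $j_0$ is full and $R_{j_0}=C_{j_0}=H_{j_0}=G$. Hence $\Sigma_0$ is marked.

\begin{prop}
\label{prop:unmarked}
The process has an unmarked realization of order $O(n^{2+\varepsilon}\log^2n)$.
\end{prop}

\begin{pf}
\emph{Recognizing the words.} Run $\Sigma_0$, and let $r_t$ be the longest suffix of $y_{t-L+1}\cdots y_t$ that is a prefix of some $w_i$. Since $r_{t+1}$ is determined by $r_t$ and $y_{t+1}$, the pairs $(x_t,r_t)$ form a stationary Markov chain. Its states of positive probability give a realization $\bar\Sigma=(\bar\phi,\bar Q,\bar\rho)$ of order at most $k_0(s+1)(L+1)=O(\log^2n)$. Every walk of $\bar\Sigma$ has positive probability. So after $L$ or more steps, the second component equals $w_i$ exactly when the last $L$ labels spell $w_i$.

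\emph{Tracking one equation.} Let $\Omega$ be the disjoint union of the sets $\Omega_i=\{1,\ldots,5\}^{S_i}$. The group $G$ acts on each $\Omega_i$ coordinatewise. Let $\Pi(\gamma)$ be the permutation matrix of $\gamma$ on $\R^{\Omega}$, and let $o_i=(1,\ldots,1)\in\Omega_i$.

Let $a\in\R^{\Omega}$ have the entry $\mu_i$ at $o_i$ and zeros elsewhere. Let $b\in\R^{\Omega}$ have the entry $\ell_i(\chi(\omega))^2/\kappa$ at $\omega\in\Omega_i$, where $\chi$ is applied coordinatewise. By (\ref{eqn:squares}),
\begin{equation}
\label{eqn:one}
b^{\trp}\Pi(\gamma)a=1\qquad\text{for all }\gamma\in G.
\end{equation}
For a state $v=(x,r)$ of $\bar\Sigma$, put
\[
E_v=\begin{cases}
ab^{\trp} & \text{if } r=w_0,\\
\Pi(g_i) & \text{if } r=w_i,\ 1\le i\le s,\\
I & \text{otherwise.}
\end{cases}
\]
Let $\mathcal A$ and $\mathcal B$ be the convex hulls of the vectors $\Pi(\gamma)a$ and $\Pi(\gamma)^{\trp}b$, respectively. By (\ref{eqn:one}), each vector in $\mathcal A$ has inner product one with each vector in $\mathcal B$. Consequently $E_v\mathcal A\subset\mathcal A$ and $E_v^{\trp}\mathcal B\subset\mathcal B$.

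\emph{Normalization.} Let $W$ be the nonnegative block matrix whose $(v',v)$ block is $\bar q_{v'v}E_{v'}$. The set of block vectors $\nu$ with $\nu_v\in\bar\rho_v\mathcal A$ for all $v$ is invariant under $W$. The set of block vectors $\eta$ with $\eta_v\in\mathcal B$ for all $v$ is invariant under $W^{\trp}$. Choose fixed points $\nu$ and $\eta$ in these sets.

The states of $\Sigma$ are the pairs $j=(v,\omega)$ with $\eta_j>0$, labeled by $\bar\phi(v)$. Define the Doob transform
\[
q_{j'j}=\eta_{j'}W_{j'j}/\eta_j,\qquad \rho_j=\eta_j\nu_j.
\]
The equation $W^{\trp}\eta=\eta$ shows that $Q$ is column-stochastic. It also shows that $\eta_{j'}W_{j'j}=0$ whenever $\eta_j=0$, so the omitted pairs contribute nothing to the sums below. Thus $W\nu=\nu$ gives $Q\rho=\rho$, and $e^{\trp}\rho=\sum_v\eta_v^{\trp}\nu_v=1$.

The probability that the first component follows $v_0,\ldots,v_p$ is
\[
\eta_{v_p}^{\trp}E_{v_p}\cdots E_{v_1}\nu_{v_0}\prod_{t=1}^p\bar q_{v_tv_{t-1}}
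=\bar\rho_{v_0}\prod_{t=1}^p\bar q_{v_tv_{t-1}}.
\]
Hence $\Sigma$ realizes $\{y_t\}$. Since $|\Omega|=5^{\kappa}m$, its order is as claimed.

\emph{No state is marked.} Let $j=(v,\omega)$ with $\omega\in\Omega_i$. Take $f\in C_j$, $h\in H_j$, and $p\in R_j$. Concatenating the three walks gives a walk labeled $w_0w(\tau)w_0$ with $g(\tau)=fhp$. It visits $j$ no earlier than step $L$ and before its last step.

Step $L$ uses the matrix $ab^{\trp}$, so it puts the second component at some $o_{i'}$. By Proposition \ref{prop:words}, the later steps use only $I$, except that the generator matrices listed by $\tau$ occur at the ends of their words and $ab^{\trp}$ occurs at the last step. So the second component stays in $\Omega_{i'}$ until the last step, and $i'=i$.

Just before the last step, the second component is $fhp\cdot o_i$. That step is possible only if $b$ is positive there, that is, if $\ell_i(z(fhp))\neq0$. This holds for all $h\in H_j$, so $fH_jp\notin\F$ by Proposition \ref{prop:family}.
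\qed
\end{pf}

\begin{pf}[Theorem \ref{thm:main}(ii)]
Take $n=\lfloor K^{1/(2+2\varepsilon)}\rfloor$. For large $K$, the realization of Proposition \ref{prop:unmarked} has order at most $K$. Since $(1-\varepsilon)/(2+2\varepsilon)>1/2-\varepsilon$, we also have
\[
\lambda/8\ge K^{1/2-\varepsilon}\ge2k_0.
\]
Among all unmarked realizations, let $\Sigma$ have the least order $k$. Then $k\le K$.

Since $\Sigma_0$ is marked, Theorem \ref{thm:invariant} and Proposition \ref{prop:upper} give $2^{k+k_0}>N$. Hence $k>k_0$, and $\Sigma$ is not minimal. Every realization of order less than $k$ is marked. By Theorem \ref{thm:invariant}, the barrier of $\Sigma$ exceeds $N\ge2^{K^{1/2-\varepsilon}}$.

Finally, suppose that the process has an irreducible realization. Its law is then ergodic, so it is an extreme point among stationary laws. Thus each closed irreducible class of $\Sigma$ with positive mass realizes the process by itself. A marked state of such a class would be marked in $\Sigma$. By the choice of $k$, the class is all of $\Sigma$.
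\qed
\end{pf}

\subsection{Examples}

First let $\{y_t\}$ be a sequence of fair coin tosses. All entries of its probability tensor are equal, so the tensor has rank one. The effective dimension is two. The reduction of \cite{Ohta2020} turns any realization into the two-state chain with all transition probabilities $1/2$, which is itself a minimal HMM. Theorem \ref{thm:main} shows that even this target can be out of reach of every chain of polynomial height.

The second example is explicit. It shows that the barrier can be exponential in $k$ if the process is allowed to vary with $k$. Let $n=4r\ge12$, and let $G$ now be the alternating group on $\{1,\ldots,n\}$, with generators $\pi_1,\pi_2$. Think of these as two shuffles of a deck with halves $A$ and $B$. For a word $v=u_1\cdots u_l$ over $\{1,2\}$, put $\pi(v)=\pi_{u_l}\cdots\pi_{u_1}$.

Take a state $*$ labeled $3$, and states $(X,i,u)$ labeled $u$, where $X\in\{A,B\}$, $1\le i\le n$, and $u\in\{1,2\}$. They record the initial half and the present position of one hidden card. The transition weights are
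\begin{align*}
*&\to(X,\pi_ui,u): && \theta_X/3 \quad (i\in X),\\
(X,i,u)&\to(X,\pi_{u'}i,u'): && 1/3,\\
(X,i,u)&\to *: && 1\quad(i\notin X).
\end{align*}
As many cards leave a half as enter it. So the excursions from $*$ labeled $v3$ have total weight
\[
(\theta_A+\theta_B)\,3^{-|v|}\,|\pi(v)A\cap B|.
\]
Choose $\theta_A=\theta_B>0$ so that these weights sum to one. Apply the Doob transform with $\eta_j$ equal to the total weight of first passages from $j$ to $*$. This gives an irreducible HMM $\Sigma$ of order $k=4n+1$, whose output consists of independent blocks $v3$ with the above probabilities. Moving all of $\theta_B$ to $\theta_A$ gives a realization of order $2n+1$.

\begin{prop}
\label{prop:example}
The barrier of $\Sigma$ is at least $2^r=2^{(k-1)/16}$.
\end{prop}

\begin{pf}
We use the following consequence of Theorem 5.2A in \cite{Dixon1996}. If $n\ge10$ and $1\le c\le n/4$, every subgroup of $G$ of index less than $\binom nc$ contains the pointwise stabilizer $G_{(S)}$ of a set $S$ with $|S|<c$.

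Let $N<2^r$, so that $N^2<\binom{4r}{r}$. Take $w_0=3$, $w_1=1$, $w_2=21$, and $g_i=\pi(w_i)$ for $i=1,2$. For positions $\alpha,\beta$ in different halves, call a partial injection $\sigma$ allowed if each of its pairs other than $(\alpha,\beta)$ lies within one half. Let $[\sigma]$ be the set of its extensions in $G$. Let $\F_{\alpha\beta}$ consist of the cosets containing $[\sigma]$ for an allowed $\sigma$ with fewer than $r$ pairs.

Condition (F1) is clear. For (F2), let $fHp\supset[\sigma]$ and $J\supset G_{(S)}$ with $|S|<r$. Each half has $2r$ positions, so $\sigma$ has an allowed extension with fewer than $2r$ pairs whose domain contains $p^{-1}S$. Extend this to $\gamma=fhp\in G$ with $h\in H$. Then $fhJp$ contains $[\gamma|_{p^{-1}S}]$. Extending the range of $\sigma$ to contain $fS$ gives the other half of (F2) in the same way.

In $\Sigma$, let $j=(X,i,1)$ with $\alpha\in X$. This state is full, and $H_j$ is the stabilizer of $i$. One of its cosets $fH_jp$ is $\{\gamma:\gamma\alpha=\beta\}$. So $\Sigma$ is marked for every $\F_{\alpha\beta}$.

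Suppose that a chain of height at most $N$ leads to an HMM with fewer than $2n$ states labeled $1$. Fix $\alpha\in A$ and $\beta\in B$. By Theorem \ref{thm:invariant}, this HMM has a state $j$ marked for $\F_{\alpha\beta}$ and a state $j'$ marked for $\F_{\beta\alpha}$.

A word $3v3$ has probability zero when $\pi(v)A=A$. Hence no element of $C_jH_jR_j$ preserves $A$, and $H_j\neq G$. The states counted in Proposition \ref{prop:index} all have label $1$, so $n\le[G:H_j]<2n$. The quoted theorem with $c=2$ shows that $H_j$ is the stabilizer of a point $\omega$. The same reasoning applies to $j'$.

The two closed walks each visit at least $n$ of the counted states, so they share one. Thus $j\xrightarrow{\tau}j'\xrightarrow{\tau'}j$ for some $\tau,\tau'$. By going around this cycle repeatedly, we may assume $g(\tau')=g(\tau)^{-1}$. Then $j$ and $j'$ have the same cosets $fHp$, so $j$ is marked for both families.

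For $f\in C_j$ and $p\in R_j$, the coset $fH_jp$ consists of all elements of $G$ sending $p^{-1}\omega$ to $f\omega$. None of them preserves $A$, so these two positions are in different halves. Hence all the positions $p^{-1}\omega$ with $p\in R_j$ lie in one half. But such a coset belongs to $\F_{\alpha\beta}$ only if $p^{-1}\omega=\alpha$, and to $\F_{\beta\alpha}$ only if $p^{-1}\omega=\beta$. This is a contradiction.

Every member of such a chain therefore has at least $2n$ states labeled $1$. Exchanging the two letters gives at least $2n$ states labeled $2$, and there is a state labeled $3$. So no member has order less than $4n+1$.
\qed
\end{pf}

\section{Conclusion}

We examined whether the reduction to the effective space can be carried out by nonnegative intertwining matrices. For a fixed process, polynomially many states suffice when one of the two linear reductions is enough. In general, every nonperiodic hidden Markov process has nonminimal realizations of order at most $K$ with barrier above $2^{K^{1/2-\varepsilon}}$, while $2^{K+O(1)}$ is an upper bound. A small tensor rank therefore does not make this form of reduction efficient.

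The correct exponent for a fixed process, between $1/2$ and $1$, remains open. Our invariant depends on zeros in the transition matrix, so it gives no bound for strictly positive models. It also concerns only steps that satisfy (\ref{eqn:link}) or its extension in Remark \ref{rem:general}. Projections such as those of \cite{Grigoletto2022} are covered only when they intertwine the two models.

\end{document}
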